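\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sn}{\mathrm{sn}}
\newcommand{\spc}{\mathrm{sp}}
\newcommand{\VE}{\mathrm{VE}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\im}{im}

\title{\bf Minimal multi-site designs for identifying vaccine efficacy against post-infection outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vaccine efficacy against an outcome that can only follow infection is defined among participants who would be infected under each treatment being compared. Randomization alone does not identify it. Trangucci, Chen and Zelner identified it, without monotonicity and with misclassified outcomes, in $m$-arm trials with $2^m$ sites and a baseline covariate with $2^m-1$ levels. We determine how far these two numbers can be reduced in their model. For almost every parameter value, the least possible number of sites is $2^{m-1}$ and the least possible number of levels is $\lceil 2^m/m\rceil$. With $2^{m-1}$ sites, exactly $\lceil(2^m-1)/(m-1)\rceil$ levels are needed. Identification is global, and below each threshold the always-infected efficacy is itself unidentified. This classifies all two-arm and three-arm designs. For example, a two-arm trial needs only two sites and three levels, or three sites and a binary covariate. We also give explicit rank conditions that strictly weaken the earlier ones, and show that all four misclassification rates may vary by site.
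\end{abstract}

\noindent{\it Keywords:} principal stratification, measurement error, monotonicity, Kruskal rank, tensor decomposition

\section{Introduction}

A vaccine may prevent severe illness by preventing infection, or by making infections milder. Separating the two effects is difficult even in a randomized trial, because infected vaccinees and infected controls are different kinds of people. Principal stratification \citep{FR} restricts the comparison to those who would be infected under either assignment. Membership of this stratum is unobserved, and the resulting vaccine efficacy (VE) is in general not identified, even if the vaccine never causes an infection \citep{GBH,HH}.

\citet{TCZ} showed that study sites and a baseline covariate can together restore identification. They need neither monotonicity nor error-free measurements, and they allow any number $m$ of arms. Their Theorem 2.7 requires the site-by-stratum matrix to have rank $2^m$ and the covariate-by-stratum matrix to have Kruskal rank at least $2^m-1$. A trial must therefore have $2^m$ sites and $2^m-1$ covariate levels. They give no necessary conditions, and they leave site-specific misclassification as an open problem.

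We find the exact minimum of each number in the same model. For almost every parameter value, half as many sites are enough, and at the same time the number of levels can be divided by $m-1$, up to rounding. With more sites, $\lceil 2^m/m\rceil$ levels are enough. Each of these three statements has a matching impossibility result. A second theorem gives explicit rank conditions with no exceptional set, and contains the earlier theorem. Its proof extends to error rates that differ by site.

This work belongs to the literature that identifies principal effects through covariates \citep{DGYZ} or through several trials or sites \citep{JDG,YFM}. Without monotonicity, \citet{JDG} obtain local identification in a two-arm model whose outcome is defined for everyone. \citet{WM} use a different invariance assumption, on the transition between potential outcomes, and \citet{Codi} change the target to the naturally infected. Our work also relates to uniqueness results for three-way arrays that go beyond \citet{Kruskal}, such as \citet{CO}, \citet{COV} and \citet{DD}. If all three factors were generic, Corollary 1.7 of \citet{DD} would give uniqueness with $2^m$ sites and $\lceil 2^m/m\rceil+1$ levels. Here, however, one factor consists of the vertices of a cube whose position and size are unknown. \citet{SD} showed that knowing a factor relaxes uniqueness conditions, and we exploit the cube in that spirit. Our passage from tangent spaces to global uniqueness follows \citet{CO}.

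Section \ref{sec:model} states the results and Section \ref{sec:design} applies them to trial design. The proofs are in the Appendix.

\section{Post-infection efficacy in trials with several arms and sites}\label{sec:model}

\subsection{Notation and assumptions}

We use the model of \citet{TCZ}. A participant has a treatment $Z\in\{z_1,\dots,z_m\}$ with $m\ge2$, a site $R\in\{1,\dots,N_r\}$, and a baseline covariate $A\in\{1,\dots,N_a\}$. The potential infection indicators are $S(z_j)$. The binary post-infection outcome $Y(z_j)$ is defined only when $S(z_j)=1$. The principal stratum $S^{P_0}=(S(z_1),\dots,S(z_m))$ takes
\[M=2^m\]
values. We observe error-prone versions $\tilde S,\tilde Y$ of the realized outcomes $S,Y$.

Throughout, we work within one level of any further covariates $X$. Applying an identification result at each level and averaging gives the corresponding marginal result.

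\begin{assumption}[Randomization]\label{as:rand}
There is no interference and each treatment has a single version. Every arm has positive probability, and $Z$ is independent of $R$, $A$ and the potential outcomes taken together.
\end{assumption}

\begin{assumption}[Non-differential errors]
Given $(S,Y)$, the measurements $\tilde S$ and $\tilde Y$ are independent of each other and of all remaining variables. The probability that $\tilde S=1$ is $\sn_S$ if $S=1$ and $1-\spc_S$ otherwise. The probability that $\tilde Y=1$ is $\sn_Y$ if $S=Y=1$ and $1-\spc_Y$ otherwise. The numbers $\delta_S=\sn_S+\spc_S-1$ and $\delta_Y=\sn_Y+\spc_Y-1$ are nonzero.
\end{assumption}

\begin{assumption}[Homogeneity across sites]\label{as:hom}
$A$ is independent of $R$ given $S^{P_0}$. The potential post-infection outcomes are independent of $R$ given $(S^{P_0},A)$.
\end{assumption}

\subsection{Principal effects and the observed distribution}

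\begin{definition}[Post-infection efficacy]
For a stratum $u$ and arms $j\ne l$ with $u_j=u_l=1$,
\[\VE^u_{I,jl}=1-\frac{\mathbb E[Y(z_j)\mid S^{P_0}=u]}{\mathbb E[Y(z_l)\mid S^{P_0}=u]}.\]
The conditional efficacy $\VE^u_{I,jl}(k)$ also conditions on $A=k$. The always-infected stratum is $u=\one=(1,\dots,1)$.
\end{definition}

Put $\theta^r_u=P(S^{P_0}=u\mid R=r)$ and $a^u_k=P(A=k\mid S^{P_0}=u)$. When $u_j=1$, put $\beta^u_{j,k}=P(Y(z_j)=1\mid S^{P_0}=u,A=k)$. With $\mathrm{Ber}(s;p)=p^s(1-p)^{1-s}$, the likelihood of \citet{TCZ} is
\begin{multline}\label{eq:lik}
P(\tilde S=s,\tilde Y=y,A=k\mid Z=z_j,R=r)\\
=\sum_u a^u_k\theta^r_u\,\mathrm{Ber}(s;1-\spc_S+\delta_Su_j)\,\mathrm{Ber}(y;1-\spc_Y+\delta_Yu_j\beta^u_{j,k}).
\end{multline}

\begin{definition}[Identification]
A quantity is identified at a parameter value if it is the same at every parameter value giving the same probabilities \eqref{eq:lik}. The \emph{model is identified} at that value if $\theta$, $a$, $\sn_S$, $\spc_S$, $\spc_Y$ and all the products $\delta_Ya^u_k\beta^u_{j,k}$ are identified.
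\end{definition}

The competing parameter value need not be nearby, and need not satisfy any rank condition. Since $\delta_Y$ cancels from ratios, identification of the model gives every well-defined $\VE^u_{I,jl}$ and $\VE^u_{I,jl}(k)$.

\subsection{Identifiability from sites and covariates}

It is convenient to index strata by $w=\one-u$. Thus $w_j=1$ means no infection under $z_j$, and $w=0$ is the always-infected stratum. Define
\[a_w=(a^u_k)_k,\qquad \theta_w=(\theta^r_u)_r,\qquad T_w=a_w\theta_w^{T},\qquad b_{jw}=(\delta_Ya^u_k\beta^u_{j,k})_k\quad(w_j=0).\]
Let $\gamma=1-\spc_Y$. For a function $\eta$ of $(\tilde S,\tilde Y)$, let $[\eta]_j$ be the $N_a\times N_r$ matrix with entries $\mathbb E[\eta\,1(A=k)\mid Z=z_j,R=r]$. Then \eqref{eq:lik} is equivalent to
\begin{equation}\label{eq:mom}
\begin{aligned}
G_0&:=[1]_j=\sum_wT_w, & G_j&:=[\sn_S-\tilde S]_j=\delta_S\sum_ww_jT_w,\\
H_j&:=[\tilde Y-\gamma]_j=\sum_{w:\,w_j=0}b_{jw}\theta_w^{T},\quad & 0&=[(\sn_S-\tilde S)(\tilde Y-\gamma)]_j ,
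\end{aligned}
\end{equation}
for $j=1,\dots,m$.

In our main result, the true error rates are arbitrary and unknown. ``Almost every'' refers to Lebesgue measure on $(a,\theta,\beta)$.

\begin{theorem}\label{thm:design}
Suppose Assumptions \ref{as:rand}--\ref{as:hom} hold, and let $h=\big\lceil\frac12\binom{m}{\lfloor m/2\rfloor}\big\rceil$. The model is identified at almost every parameter value in each of the following cases:
\begin{enumerate}
\item[(a)] $N_r\ge M/2$ and $(m-1)N_a\ge M-1$;
\item[(b)] $N_r\ge M/2+1$ and $(m-1)N_a\ge M-2$;
\item[(c)] $N_r\ge M/2+h+1$ and $mN_a\ge M$.
\end{enumerate}
At almost every parameter value, none of the efficacies $\VE^{\one}_{I,jl}$ is identified in each of the following cases:
\begin{enumerate}
\item[(d)] $N_r<M/2$;
\item[(e)] $mN_a<M$;
\item[(f)] $N_r=M/2$ and $(m-1)N_a<M-1$.
\end{enumerate}
In cases (d) and (e) this remains true when all four error rates are known.
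\end{theorem}

Parts (a) and (d) give the least number of sites, $M/2$. Parts (c) and (e) give the least number of levels, $\lceil M/m\rceil$. Parts (a) and (f) give the least number of levels at $M/2$ sites. Since $h=O(M/\sqrt m)$, either minimum can be attained while the other number is within a factor $1+o(1)$ of its own minimum.

Both minima have simple interpretations. Only $M/2$ strata are infected in a given arm, and each site supplies one equation for their outcome risks at a given level. The matrices $G_1,\dots,G_m$ supply $mN_a$ equations per site for the $M-1$ strata that escape infection in some arm. When these equations are too few, mass can be moved among those strata, and the always-infected stratum absorbs the change.

The next theorem replaces ``almost every'' by explicit conditions. The Kruskal rank of a matrix is the largest $k$ such that any $k$ of its columns are linearly independent. Write $k_A,\rho_A$ for the Kruskal rank and the rank of the matrix with columns $a_w$. Write $k_R,\rho_R$ for those of the matrix with columns $\theta_w$.

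\begin{definition}[Non-collinear rates]
Associate with each cell $C=\{Z=z_j,A=k,R=r\}$ of positive probability the point $(P(\tilde S=1\mid C),P(\tilde Y=1\mid C))$. The observed rates are \emph{non-collinear} if these points do not all lie on one line.
\end{definition}

\begin{theorem}\label{thm:rank}
Suppose Assumptions \ref{as:rand}--\ref{as:hom} hold, and
\begin{equation}\label{eq:ranks}
\min(k_A,k_R)\ge M/2,\qquad \max(k_A,k_R)\ge 3M/4,\qquad \rho_A+\rho_R\ge M+2 .
\end{equation}
Suppose also that either (i) the observed rates are non-collinear, or (ii) $\rho_A+\rho_R>3M/2$ and the sign of $\delta_S$ is known. Then the model is identified.

The bound $M/2$ cannot be lowered for either matrix. There are parameter values with $(k_A,k_R)=(M/2-1,M)$, and others with $(k_A,k_R)=(M,M/2-1)$, at which $\VE^{\one}_{I,12}$ is unidentified even with known error rates.
\end{theorem}

For $m\ge3$ the last inequality in \eqref{eq:ranks} follows from the other two. \citet{TCZ} assume $k_A\ge M-1$ and $k_R=M$, and restrict $\sn_S,\spc_S$ to one half of the unit interval. These hypotheses imply \eqref{eq:ranks} and (ii), so their theorem is a special case. Under (i), which concerns only observed probabilities, no half-interval restriction is needed.

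The proof of Theorem \ref{thm:rank} also gives an answer to their question about site-specific errors.

\begin{corollary}\label{cor:site}
Allow each of $\sn_S,\spc_S,\sn_Y,\spc_Y$ in \eqref{eq:lik} to depend on the site in an unknown way, with $\delta_S$ and $\delta_Y$ nonzero at every site. Suppose $\min(N_a,N_r)\ge M/2+1$ and $\max(N_a,N_r)\ge3M/4$. Then, at almost every parameter value, $\theta$, $a$, the site-specific $\sn_S,\spc_S,\spc_Y$, and all $\VE^u_{I,jl}$ and $\VE^u_{I,jl}(k)$ are identified.
\end{corollary}

\section{Design of vaccine efficacy studies}\label{sec:design}

Table \ref{tab} compares the designs of Theorem \ref{thm:design} with the earlier requirement.

\begin{table}[ht]
\centering
\begin{tabular}{c|ccc}
\hline
Arms & \citet{TCZ} & Fewest sites & Fewest levels\\ \hline
2 & $(4,3)$ & $(2,3)$ & $(3,2)$\\
3 & $(8,7)$ & $(4,4)$ & $(5,3)$\\
4 & $(16,15)$ & $(8,5)$ & $(12^*,4)$\\
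5 & $(32,31)$ & $(16,8)$ & $(22^*,7)$\\
6 & $(64,63)$ & $(32,13)$ & $(43^*,11)$\\ \hline
\end{tabular}
\caption{Identifying designs $(N_r,N_a)$. In the last two columns, no unstarred entry can be lowered with the other entry held fixed. Starred entries are only proved sufficient.}\label{tab}
\end{table}

\subsection{Two-arm trial}

A two-arm design identifies the always-infected efficacy almost everywhere if and only if
\[N_r\ge2,\qquad N_a\ge2,\qquad (N_r,N_a)\ne(2,2).\]
With three sites, a binary covariate such as baseline serostatus is enough. With three sites and three levels, every site may have its own error rates.

In the design $(2,3)$ the parameters can be recovered explicitly. The last identity in \eqref{eq:mom} is a linear regression across cells, with slopes $\sn_S$ and $\gamma$. The column spaces of $G_1$, $G_2$ and $G_1-G_2$ are three planes in $\R^3$. Their pairwise intersections give the three vectors $a_w$ with $w\ne0$, and hence the matrices $\delta_ST_w$. Only one value of $\delta_S$ leaves a remainder $T_0$ of rank one in $G_0$. Finally, $H_1$ and $H_2$ give the outcome risks up to the factor $\delta_Y$.

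\subsection{Three-arm trial}

A three-arm design identifies the always-infected efficacies almost everywhere if and only if
\[N_r\ge4,\qquad N_a\ge3,\qquad (N_r,N_a)\ne(4,3).\]
The design with five sites and three levels has $15$ site-by-level cells per arm, compared with $56$ under the earlier requirement. Six sites and five levels allow site-specific error rates.

\section{Discussion}

Principal strata are not arbitrary latent classes. Their infection probabilities form the vertices of a cube, and this structure gives identification where an unconstrained array decomposition is not unique. In the two-arm design $(2,3)$, for instance, the array $(G_0,G_1,G_2)$ has $18$ entries, while an unconstrained sum of four rank-one arrays has $24$ parameters. The lower bounds show that the numbers of sites and levels must still grow exponentially in the number of arms, unless the model is restricted further.

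\subsection{Limitations and extensions}

For $m\ge4$, Theorem \ref{thm:design} does not decide the designs that satisfy both $M/m\le N_a<(M-2)/(m-1)$ and $M/2<N_r\le M/2+h$. All other designs are decided. We also do not know whether $3M/4$ is the best constant in Theorem \ref{thm:rank}.

The independence of the two measurement errors is part of the likelihood of \citet{TCZ}, but their identification proof uses only the margins $(\tilde S,A)$ and $(\tilde Y,A)$. The same is true of Theorem \ref{thm:rank}(ii). Our other positive results use the joint distribution.

Finally, identification does not guarantee precision. A minimal design may need a large sample, particularly if the sites are similar, so sample sizes should still be chosen by simulation.

\appendix

\section{Notation and definitions}\label{app:not}

This section sets up the notation for the proofs. Appendix \ref{app:rank} establishes the rank properties, Appendix \ref{app:main} proves the main results, and Appendix \ref{app:supp} collects supporting facts.

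Let $\A=\R^{N_a}$ and $\W=\R^{N_r}$, and write $e_1,e_2,\dots$ for the standard basis of either space. Primes mark a competing parameter value. Let $\sigma_{jw}$ be the sum of the entries of $b_{jw}$, so that $\VE^{\one}_{I,jl}=1-\sigma_{j0}/\sigma_{l0}$. Let $F=\sum_{w\ne0}T_w$.

\paragraph{Generic properties.}
We often treat $(a,b,\theta)$ as unconstrained real variables. A property is \emph{generic} if it holds outside the zero set of a nonzero polynomial. Consider the rescalings
\[(a_w,b_{jw},\theta_w)\mapsto(t_wa_w,\ t_wb_{jw},\ D\theta_w/t_w),\]
with $t_w>0$ and $D$ positive diagonal. They map the product of the interior of the space of $(a,\theta,\beta)$ and the space of $(t,D)$ diffeomorphically onto an open set. By Fubini's theorem, a generic property that is invariant under these rescalings holds at almost every parameter value. The sets on which quantities are identified are semialgebraic, hence measurable.

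\paragraph{The moment map.}
Put $\hat w=(1,w)\in\R^{m+1}$ and $\bar w=\one-w$. Let $E=(\R^{m+1}\oplus\R^m)\otimes\A$, and let $\epsilon_1,\dots,\epsilon_m$ be the basis of the summand $\R^m$. The two components of a vector in $E$ are its \emph{infection part} and its \emph{outcome part}. Define
\[p_w=(1,cw)\otimes a_w+\sum_{j:\,w_j=0}\epsilon_j\otimes b_{jw},\qquad f(c,a,b,\theta)=\sum_wp_w\otimes\theta_w .\]
At $c=1$, the array $f$ lists $G_0$, the $G_j/\delta_S$ and the $H_j$. So a competitor with the same $\sn_S$ and $\gamma$ gives the same distribution exactly when
\begin{equation}\label{eq:same}
f(c',a',b',\theta')=f(1,a,b,\theta),
\end{equation}
where $c'=\delta_S'/\delta_S$. Unprimed quantities always have $c=1$.

Call $(a,b,\theta)$ \emph{rigid} if every real solution of \eqref{eq:same} with $c'\ne0$ has $c'=1$ and $p'_w\otimes\theta'_w=p_w\otimes\theta_w$ for all $w$. Rigidity is invariant under the rescalings above. A zero product can be represented with either one of its factors nonzero. In proving rigidity we may therefore assume that all $p'_w\ne0$, or alternatively that all $\theta'_w\ne0$.

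\paragraph{Tangent spaces.}
Let $K=\spn\{p_w\}$ and $E_w=\spn(\{\hat w\}\cup\{\epsilon_j:w_j=0\})\otimes\A$. For a set $B$ of strata, put
\[\Lambda_B=\spn\{\hat w:w\in B\},\qquad L_B=K+\sum_{w\in B}E_w,\qquad g_B=\hat0\otimes\sum_{w\in B}a_w .\]
The derivative of $f$ in $(a,b,\theta)$ has image
\[\T=\sum_w(p_w\otimes\W+E_w\otimes\theta_w),\qquad \dim\T\le\sum_w(\dim E_w+N_r-1).\]
The derivative in $c$ is $\sum_w(\hat w-\hat0)\otimes a_w\otimes\theta_w$. Hence the full derivative has image $\T^+=\T+\R g$, where $g=\sum_w\hat0\otimes a_w\otimes\theta_w$.

As is common for secant varieties \citep{AOP}, we compute these spaces at special points. Given a partition $B_1,\dots,B_{N_r}$ of the strata, a \emph{partition point} has $\theta_w=e_r$ for $w\in B_r$. At such a point,
\begin{equation}\label{eq:split}
\T=\bigoplus_rL_{B_r}\otimes e_r,\qquad g=\sum_rg_{B_r}\otimes e_r .
\end{equation}
Call $B$ \emph{free} if the sum $\sum_{w\in B}E_w$ is direct and the $p_v$, $v\notin B$, are independent modulo it. Then $\dim L_B=M-|B|+\sum_{w\in B}\dim E_w$. If all blocks are free, $\T$ attains its dimension bound. If in addition some $g_{B_r}\notin L_{B_r}$, then the derivative of $f$ has its largest possible rank.

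A superscript $\circ$ denotes the infection part. Thus $f^\circ=\sum_w(1,cw)\otimes a_w\otimes\theta_w$, and
\[L^\circ_B=\spn\{\hat w\otimes a_w: w\in\{0,1\}^m\}+\Lambda_B\otimes\A.\]
The statements about tangent spaces also hold for $f^\circ$, with $\hat w\otimes a_w$ and $\hat w\otimes\A$ in place of $p_w$ and $E_w$.

A pair $\{w,\bar w\}$ is \emph{antipodal}. A pair is \emph{nearly antipodal} if its members both equal $1$ in one coordinate and differ in every other coordinate.

\section{Rank properties of the principal strata}\label{app:rank}

The first lemma uses two conditionally independent measurements in several populations, an idea due to \citet{HW}.

\begin{lemma}[Two error rates]\label{lem:err}
If the observed rates are non-collinear, then $\sn_S$ and $\gamma$ are identified. The rates are non-collinear at almost every parameter value if $N_r\ge2$. The same holds within each single site if $N_a\ge2$.
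\end{lemma}
\begin{proof}
By \eqref{eq:mom}, every cell $C$ satisfies
\[\mathbb E[\tilde S\tilde Y\mid C]=\gamma\,\mathbb E[\tilde S\mid C]+\sn_S\,\mathbb E[\tilde Y\mid C]-\gamma\,\sn_S .\]
An affine function on the plane is determined by its values at three non-collinear points. This proves the first claim.

For the others, take two cells of arm $1$ that differ in site, or in level, and one cell of arm $2$. For almost every $(a,\theta)$, the first two points have different first coordinates. The risks $\beta^u_{2,k}$ move the third point vertically and leave the first two fixed. So collinearity is a nontrivial affine equation in these risks.
\end{proof}

\begin{lemma}[Intersecting half-cubes]\label{lem:face}
Suppose $\min(k_A,k_R)\ge M/2$ and $\max(k_A,k_R)\ge3M/4$. Let $U_w$ be matrices of rank at most one with $\sum_ww_jU_w=\sum_ww_jT_w$ for all $j$. Then $U_w=T_w$ for all $w\ne0$.
\end{lemma}
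\begin{proof}
Transposing if necessary, assume $k_A\ge3M/4$. For a set $Q$ of strata let $V(Q)=\spn\{a_v:v\in Q\}$. The sets $Q_j=\{v:v_j=1\}$ and $Q_{ij}=\{v:v_i\ne v_j\}$ each have $M/2$ elements. For each such set $Q$, the hypothesis or a difference of two of its equations gives $\sum_{v\in Q}\pm U_v=\sum_{v\in Q}\pm T_v$.

The right side has rank $M/2$ and column space $V(Q)$. The column spaces of the $U_v$, $v\in Q$, together span a space that contains $V(Q)$ and has dimension at most $M/2$. Hence each of them lies in $V(Q)$.

Fix $w\ne0$ and $i$ with $w_i=1$. For $j\ne i$, take $Q=Q_j$ if $w_j=1$ and $Q=Q_{ij}$ otherwise. Then $w\in Q_i\cap Q$ and $|Q_i\cup Q|=3M/4$. So the column space of $U_w$ lies in
\[V(Q_i)\cap V(Q)=V(\{v:v_i=1,\ v_j=w_j\}).\]
The $a_v$, $v\in Q_i$, are independent, so the intersection of these spaces over $j\ne i$ is $\R a_w$. Thus $U_w=a_w\vartheta_w^T$ for some $\vartheta_w$, for every $w\ne0$. The equation for $Q_i$ and the same independence give $\vartheta_w=\theta_w$.
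\end{proof}

The next lemma is the source of the thresholds. It rests on partitioning vectors into independent sets, the problem treated in general by \citet{Edmonds}. Here the cyclic ordering of \citet{Singer} gives an explicit partition.

\begin{lemma}[Generic ranks on the cube]\label{lem:cube}
Let $|B|\in\{1,2\}$, let $d=m+1-|B|$, and let $a$ be generic.
\begin{enumerate}
\item[(i)] Modulo $\Lambda_B\otimes\A$, the vectors $\hat w\otimes a_w$, $w\notin B$, have rank $\min(M-|B|,dN_a)$.
\item[(ii)] If $dN_a>M-|B|$ and $0\notin B$, then $g_B\notin L^\circ_B$.
\item[(iii)] If $dN_a>M-|B|$, $m\ge3$, $B$ is antipodal and $v\notin B\cup\{0,\one\}$, then $\hat v\otimes a_0\notin L^\circ_B$.
\end{enumerate}
\end{lemma}
\begin{proof}
The upper bound in (i) is clear. Everything else follows from the independence of a list of vectors, so one example for each list suffices.

Fix $w^*\in B$. Let $\pi(w)$ be the class of $w-w^*$ in $\F_2^m/\spn(B-w^*)\cong\F_2^d$. Each nonzero class contains exactly $|B|$ strata, all outside $B$. Suppose some strata have independent images under $\pi$. Then their vectors $\hat w$, together with those of $B$, are independent modulo $2$. These vectors have an odd maximal minor, so they are independent over $\R$.

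Identify $\F_2^d$ linearly with the field of order $2^d$, and let $\xi$ generate its multiplicative group. Any $d$ consecutive powers of $\xi$ are independent over $\F_2$. List the strata outside $B$ as $w^1,\dots,w^{M-|B|}$ with $\pi(w^i)=\xi^i$. Cut the list into runs of length $d$, the last possibly shorter. Set $a_w=e_k$ on the $k$th run for $k\le N_a$. The vectors $\hat w\otimes a_w$ from these runs are independent modulo $\Lambda_B\otimes\A$. This proves (i).

Now let $dN_a>M-|B|$ and $v\notin B$. Choose the identification so that $\pi(v)=1$, and put an extra copy $w^0=v$ at the start of the list before cutting. There are at most $N_a$ runs. So $\hat v\otimes e_1$ and all the $\hat w\otimes a_w$, $w\notin B$, are independent modulo $\Lambda_B\otimes\A$. The $a_w$ with $w\in B$ are still unassigned. For (ii), take $v=0$ and let them sum to $e_1$.

For (iii), set $a_0=e_1$ if $0\in B$. Otherwise $\pi(0)$ and $\pi(v)$ are distinct and nonzero, so we can also arrange $\pi(0)=\xi$ and $w^1=0$. Since $d\ge2$, the stratum $0$ lies in the first run, and again $a_0=e_1$.
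\end{proof}

\begin{lemma}[Free blocks]\label{lem:free}
Let $mN_a\ge M$ and let $(a,b)$ be generic.
\begin{enumerate}
\item[(i)] Every singleton is free, and $g_{\{v\}}\notin L_{\{v\}}$ for $v\ne0$. In particular, $\dim K=M$ and $K\cap E_w=\R p_w$.
\item[(ii)] Every vector of $K$ with zero outcome part is a multiple of $p_{\one}$.
\item[(iii)] If $(m-1)N_a\ge M-2$, every antipodal pair is free.
\item[(iv)] If $m\ge4$, every nearly antipodal pair is free.
\end{enumerate}
\end{lemma}
\begin{proof}
For both kinds of pair, $E_w\cap E_{w'}=0$, because no coordinate vanishes in both members. Parts (i) and (iii) then follow from Lemma \ref{lem:cube} on taking infection parts.

For (ii), note that $p_{\one}$ has zero outcome part. When $b_{jw}=a_w$, the other outcome parts are $(\one-w)\otimes a_w$. These are independent by Lemma \ref{lem:cube}(i) with $B=\{\one\}$. So they are independent for generic $(a,b)$.

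For (iv), let $j$ be the coordinate shared by the members of $B$. Then
\[\sum_{w\in B}E_w=(\Lambda_B\oplus\spn\{\epsilon_i:i\ne j\})\otimes\A.\]
Let $\mathcal R$ be the space of relations $(\mu_v)_{v\notin B}$ among the $\hat v\otimes a_v$ modulo $\Lambda_B\otimes\A$. We must show that $\mu\mapsto\sum_{v_j=0}\mu_vb_{jv}$ is injective on $\mathcal R$.

By Lemma \ref{lem:cube}(i), $\dim\mathcal R=\max(0,M-2-(m-1)N_a)\le N_a$. Now apply that lemma to the $(m-1)$-dimensional cube $\{v_j=1\}$, which contains $B$. Since $(m-2)N_a\ge M/2$, no nonzero element of $\mathcal R$ is supported on this cube. So $\mu\mapsto(\mu_v)_{v_j=0}$ is injective on $\mathcal R$. The space $\mathcal R$ does not depend on $b$, and a generic linear map into $\A$ is injective on a given space of dimension at most $N_a$.
\end{proof}

\begin{lemma}[No common hyperplane]\label{lem:hyp}
Let $m\ge3$ and $(m-1)N_a\ge M-1$. For an antipodal pair $B$ with $0\notin B$, put $\A_B=\{\alpha\in\A:\hat0\otimes\alpha\in L^\circ_B\}$. There is an $a$ at which the conclusions of Lemma \ref{lem:cube} hold for all antipodal pairs, and at which the spaces $\A_B$ are not all equal to one hyperplane.
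\end{lemma}
\begin{proof}
Those conclusions are independence conditions, so they hold on a nonempty open set $\mathcal O$. Suppose that at every $a\in\mathcal O$ all the $\A_B$ equal a hyperplane $\Pi(a)$. The space $\A_B$ does not depend on $a_w$ for $w\in B$. Therefore changing a single $a_w$ with $w\notin\{0,\one\}$, while staying in $\mathcal O$, does not change $\Pi$.

Fix $a\in\mathcal O$. The hypotheses give $N_a\ge4$, so $\Pi(a)$ contains a vector outside $\spn(a_0,a_{\one})$. Hence there is an invertible map $\Gamma$ of $\A$, arbitrarily near the identity, that fixes $a_0$ and $a_{\one}$ and has $\Gamma\Pi(a)\ne\Pi(a)$. Replacing the $a_w$ by $\Gamma a_w$ one at a time stays in $\mathcal O$, so $\Pi(\Gamma a)=\Pi(a)$. But the definition of $\A_B$ gives $\Pi(\Gamma a)=\Gamma\Pi(a)$, a contradiction.
\end{proof}

\begin{lemma}[Two unobservable perturbations]\label{lem:pert}
Let $a$ and $\theta$ have positive entries, and let $j\ne l$. Suppose that either
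\begin{enumerate}
\item[(i)] $\sum_{w_j=0}\mu_w\theta_w=0$ for some $\mu$ with $\mu_0\ne0$; or
\item[(ii)] $\sum_{w\ne0}\mu_w\,w\otimes a_w=0$ for some $(\mu_w)_{w\ne0}$ that is nonzero at a stratum with $w_jw_l=0$.
\end{enumerate}
Then for almost every $\beta$, $\VE^{\one}_{I,jl}$ is unidentified, even with known error rates.
\end{lemma}
\begin{proof}
Take $\beta$ in the interior and $s$ small. In case (i), add $s\mu_we_1$ to each $b_{jw}$. This preserves \eqref{eq:mom} and $\sigma_{l0}$, and changes $\sigma_{j0}$.

In case (ii), set
\[\theta'_w=\theta_w+s\mu_w\theta_0\ \ (w\ne0),\qquad a'_0=a_0-s\sum_{w\ne0}\mu_wa_w,\qquad b'_{i0}=b_{i0}-s\sum_{w\ne0,\,w_i=0}\mu_wb_{iw}\]
for all $i$, and leave everything else unchanged. Substitution shows that $G_0$ and all $G_i,H_i$ are preserved. Divide $a'_0$ and the $b'_{i0}$ by the sum of the entries of $a'_0$, and multiply $\theta_0$ by that sum. The column sums of $G_0$ then show that the new stratum proportions sum to one at each site. So the new parameter value is admissible.

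The ratio $\sigma'_{j0}/\sigma'_{l0}$ is constant in $s$ only if
\[\sigma_{l0}\sum_{w\ne0,\,w_j=0}\mu_w\sigma_{jw}=\sigma_{j0}\sum_{w\ne0,\,w_l=0}\mu_w\sigma_{lw}.\]
By the condition on $\mu$, this is a nontrivial polynomial equation in $\beta$.
\end{proof}

\section{Main results}\label{app:main}

\subsection{Proof of Theorem \ref{thm:design}: sufficiency}

By Lemma \ref{lem:err}, $\sn_S$ and $\gamma$ are identified almost everywhere. Rigidity then gives $\delta_S$, every $T_w$ and every $b_{jw}\theta_w^T$. The column sums of $T_w$ give $\theta_w$, and hence $a_w$ and $b_{jw}$. It therefore suffices to prove that rigidity is generic.

We use Lemma \ref{lem:terr} at points with $c=1$. This is permitted because multiplying $c$ by a nonzero constant only composes $f$ or $f^\circ$ with an invertible linear map.

\paragraph{Cases (b) and (c).}
In case (b) we have $N_a\ge2$, so $mN_a\ge M$ and Lemma \ref{lem:free} applies. Partition the strata into the $M/2$ antipodal pairs. For $m\le3$, case (c) is contained in case (b). For $m\ge4$ in case (c), use the partition of Lemma \ref{lem:match} into $M/2+h$ blocks.

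In either case, split one pair $\{v,v^*\}$ that does not contain $0$ into two singletons. Suppose first that $N_r$ equals the resulting number of blocks, $M/2+1$ or $M/2+h+1$. Take the partition point with generic $(a,b)$. All blocks are free, and $g_{B_r}\notin L_{B_r}$ for both new singletons. So the derivative has maximal rank.

Consider
\[\mathcal N=\{y\in E:y\otimes\W\subseteq\T^+\},\]
which always contains $K$. At the partition point, let $y\in\mathcal N$ and fix $r$. Then $y\otimes e_r-\tau g\in\T$ for some $\tau$. At least one of the two new singletons has an index other than $r$, and that component of \eqref{eq:split} forces $\tau=0$. Thus $y\in L_{B_r}$ for every $r$. Since the pair $\{v,v^*\}$ is free,
\[y\in(K+E_v)\cap(K+E_{v^*})=K.\]
By Lemma \ref{lem:semi}, $\dim\mathcal N\le M$ generically, and so $\mathcal N=K$ generically.

Now take a generic point and a solution of \eqref{eq:same} with all $p'_w\ne0$. Differentiating in $\theta'_w$ and using Lemma \ref{lem:terr} gives $p'_w\otimes\W\subseteq\T^+$. Hence $p'_w\in K$. The vector $p'_{\one}=(1,c'\one)\otimes a'_{\one}$ has zero outcome part, so it is a multiple of $p_{\one}$. This forces $c'=1$. Then $p'_w\in K\cap E_w=\R p_w$ for every $w$. As the $p_w$ are independent, \eqref{eq:same} gives rigidity.

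For larger $N_r$, apply this result to the first $M/2+1$ or $M/2+h+1$ sites. It gives $c'=1$ and $p'_w\in\R p_w$, and independence finishes the proof as before.

\paragraph{Case (a) with $m=2$.}
In view of (b), we may assume $N_r=M/2$ throughout case (a). For $m=2$ this means $N_r=2$ and $N_a\ge3$. Apply Lemma \ref{lem:face} with $U_w=c'T'_w$ to get $T'_w=T_w/c'$ for $w\ne0$. The equation for $G_0$ becomes
\begin{equation}\label{eq:T0}
T'_0=T_0+(1-1/c')F .
\end{equation}
Generically $a_0,Fe_1,Fe_2$ are independent, so the right side has rank two unless $c'=1$. Thus $c'=1$ and $T'_w=T_w$ for all $w$. The $\theta_w$ with $w_j=0$ are generically independent, so $H_j$ determines each $b_{jw}\theta_w^T$.

\paragraph{Case (a) with $m\ge3$.}
We work with $f^\circ$, and $\T,\T^+$ now denote its tangent spaces. For $v\notin\{0,\one\}$ define
\[\mathcal N_v=\{y\in\spn(\hat0,\hat v)\otimes\W:\ y\otimes\A\subseteq\T^+\},\]
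with the tensor factors reordered in the obvious way. We claim that generically
\begin{equation}\label{eq:Nv}
\mathcal N_v=\spn(\hat0\otimes\theta_0,\ \hat v\otimes\theta_v).
\end{equation}
The right side is always contained in the left.

Take the partition point of the antipodal pairs, with $a$ as in Lemma \ref{lem:hyp}. Write $r(w)$ for the index of the pair containing $w$. By Lemma \ref{lem:cube}(i) and (ii), the derivative has maximal rank there. By Lemma \ref{lem:semi}, it suffices to show $\dim\mathcal N_v\le2$ at this point.

Let $y=\sum_r(\kappa_r\hat0+\lambda_r\hat v)\otimes e_r\in\mathcal N_v$. Since $g\notin\T$, there is a linear form $\psi$ on $\A$ such that
\begin{equation}\label{eq:psi}
(\kappa_r\hat0+\lambda_r\hat v)\otimes\alpha\equiv\psi(\alpha)\,g_{B_r}\pmod{L^\circ_{B_r}}\qquad\text{for all $r$ and all $\alpha\in\A$.}
\end{equation}
First put $\alpha=a_0$ and $r=r(v)$. The left side lies in $L^\circ_{B_r}$ and $g_{B_r}$ does not, so $\psi(a_0)=0$. Next put $\alpha=a_0$ and $r\ne r(v)$. Then $\lambda_r\hat v\otimes a_0\in L^\circ_{B_r}$, so $\lambda_r=0$ by Lemma \ref{lem:cube}(iii).

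Since $\hat v\in\Lambda_{B_{r(v)}}$, equation \eqref{eq:psi} now reads $\kappa_r\hat0\otimes\alpha\equiv\psi(\alpha)g_{B_r}$ for every $r$. If $\psi\ne0$, then $\kappa_r\ne0$ and $\A_{B_r}=\ker\psi$ for every $r\ne r(0)$. This contradicts the choice of $a$, so $\psi=0$. By Lemma \ref{lem:cube}(ii), $\A_{B_r}\ne\A$ for $r\ne r(0)$, so $\kappa_r=0$ for these $r$. Only $\kappa_{r(0)}$ and $\lambda_{r(v)}$ remain, which proves \eqref{eq:Nv}.

Now take a generic point and a solution of \eqref{eq:same} with $c'\ne0$ and all $\theta'_w\ne0$. Differentiate in $a'_0$ and $a'_v$ and use Lemma \ref{lem:terr}. Both
\[\hat0\otimes\theta'_0\qquad\text{and}\qquad\big((1-c')\hat0+c'\hat v\big)\otimes\theta'_v\]
lie in $\mathcal N_v$. By \eqref{eq:Nv}, $\theta'_0\in\R\theta_0$, $c'\theta'_v\in\R\theta_v$ and $(1-c')\theta'_v\in\R\theta_0$. Since $\theta_0$ and $\theta_v$ are independent, $c'=1$. Letting $v$ vary gives $\theta'_w\in\R\theta_w$ for all $w\ne\one$.

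For each $j$, \eqref{eq:same} now gives $\sum_{w_j=0}T'_w=\sum_{w_j=0}T_w$. The $\theta_w$ in this sum are independent. Hence $T'_w=T_w$ for all $w\ne\one$, and $G_0$ gives $T'_{\one}=T_{\one}$. The same independence shows that $H_j$ determines each $b_{jw}\theta_w^T$. This proves rigidity. \qed

\subsection{Proof of Theorem \ref{thm:design}: necessity}

\paragraph{Case (d).}
The $M/2-1$ vectors $\theta_w$ with $w\ne0$ and $w_j=0$ generically span $\W$. So Lemma \ref{lem:pert}(i) applies.

\paragraph{Case (e).}
We recall the classical fact that $m\ge2$ never divides $2^m-1$. If it did, let $p$ be the least prime factor of $m$. The order of $2$ modulo $p$ would divide $\gcd(m,p-1)=1$, which is impossible. So $mN_a<M$ implies $mN_a<M-1$. The space $\mathcal R$ of relations among the $w\otimes a_w$, $w\ne0$, is therefore nonzero.

Let $\mathcal R_{jl}$ consist of the relations supported on $\{w_j=w_l=1\}$. By symmetry, its generic dimension is the same for all pairs $j\ne l$. Suppose this equals the generic dimension of $\mathcal R$. Then generically every relation is supported on $\{\one\}$, so $\mathcal R=0$, a contradiction. Thus Lemma \ref{lem:pert}(ii) applies to every pair of arms.

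\paragraph{Case (f).}
By (e) we may assume $mN_a\ge M$. When $\{\theta_w:w_j=0\}$ is a basis of $\W$, let $\phi_j$ be the linear form giving the coefficient of $\theta_0$ in that basis. Say that a tangent vector $(\dot c,\dot a,\dot\theta)$ \emph{moves arm $j$} if $\phi_j(\dot\theta_w)\ne0$ for some $w\ne0$ with $w_j=0$. We first find a point where the kernel of $df^\circ$ contains such a vector.

Take the antipodal partition point with generic $a$, and put $r_0=r(0)$ and $v=(0,1,\dots,1)$. Modify this point by setting $\theta_v=e_{r(v)}+e_{r_0}$. Since $(m-1)N_a\le M-2$, Lemma \ref{lem:cube}(i) gives $L^\circ_{B_r}=\R^{m+1}\otimes\A$ for every $r$. So the derivative in $(a,\theta)$ is onto: solve at the sites $r\ne r_0$ first, and then at $r_0$. In particular, the kernel contains a vector with $\dot c=1$.

Suppose this vector moves no arm $j\ge2$. For these arms $\phi_j$ is the coordinate $r_0$. Hence $(\dot\theta_w)_{r_0}=0$ for all $w\notin\{0,v,\one\}$. Modulo $\spn(\hat0,\hat\one)\otimes\A$, the kernel equation at site $r_0$ becomes
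\[\hat v\otimes\big(\dot a_v+(1+(\dot\theta_v)_{r_0})a_v\big)\equiv0.\]
So $\dot a_v\in\R a_v$. The kernel equation at site $r(v)$ is
\[\sum_w(\dot\theta_w)_{r(v)}\,\hat w\otimes a_w+\hat v\otimes(\dot a_v+a_v)+\hat{\bar v}\otimes(\dot a_{\bar v}+a_{\bar v})=\hat0\otimes(a_v+a_{\bar v}).\]
It follows that $\hat0\otimes(a_v+a_{\bar v})\in L^\circ_{\{\bar v\}}$. This space does not depend on $a_{\bar v}$, and by Lemma \ref{lem:cube}(ii) it does not contain $\hat0\otimes\A$. That contradicts the genericity of $a_{\bar v}$. So the vector moves some arm $j$.

Equivalently, for some $w\ne0$ with $w_j=0$, appending the linear form $\phi_j(\dot\theta_w)$ to $df^\circ$ gives a matrix of full row rank. Its entries are rational in $(a,\theta)$, so it has full row rank generically. By symmetry, the corresponding statement holds for every arm. The derivative in $(a,\theta)$ is also generically onto. A vector space is not a union of two proper subspaces. Hence, for almost every $(a,\theta)$ and each $j$, some kernel vector has $\dot c=1$ and moves arm $j$.

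By the implicit function theorem, this vector is tangent to a curve $(c(s),a(s),\theta(s))$ on which $f^\circ$ is constant. Rescale $a_w(s)$ and $\theta_w(s)$ reciprocally so that each $a_w(s)$ sums to one. This adds a multiple of $\theta_w$ to $\dot\theta_w$, so arm $j$ is still moved. The stratum proportions still sum to one, because $G_0$ is constant.

Keep $\sn_S,\sn_Y,\spc_Y$ fixed and put $\delta_S(s)=c(s)\delta_S$. Define $b_{iw}(s)$ by expanding the rows of the fixed matrix $H_i$ in the basis $\{\theta_w(s):w_i=0\}$. For small $s$ of at least one sign, this gives admissible parameter values with the same distribution. Differentiating $\sum_{w_i=0}\sigma_{iw}(s)\theta_w(s)=\text{constant}$ and applying $\phi_i$ gives
\[\frac{d}{ds}\log\frac{\sigma_{j0}(s)}{\sigma_{l0}(s)}\Big|_{s=0}=\sum_{w_l=0}\frac{\sigma_{lw}}{\sigma_{l0}}\phi_l(\dot\theta_w)-\sum_{w_j=0}\frac{\sigma_{jw}}{\sigma_{j0}}\phi_j(\dot\theta_w).\]
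The curve $(c(s),a(s),\theta(s))$ does not depend on $\beta$. Since arm $j$ is moved, the last sum is a nonconstant rational function of the risks in arm $j$. The first sum does not involve those risks. So the derivative is nonzero for almost every $\beta$, and $\VE^{\one}_{I,jl}$ is unidentified. \qed

\subsection{Proof of Theorem \ref{thm:rank}}

We use Sylvester's rank inequality in the following form: if all $t_w\ne0$, then
\begin{equation}\label{eq:syl}
\operatorname{rank}\sum_wt_wT_w\ge\rho_A+\rho_R-M.
\end{equation}

Under (i), Lemma \ref{lem:err} identifies $\sn_S$ and $\gamma$. Under (ii), consider
\[[\tilde S-\tau]_1=\sum_w(\sn_S-\delta_Sw_1-\tau)T_w .\]
By \eqref{eq:syl}, its rank exceeds $M/2$ unless $\tau\in\{\sn_S,1-\spc_S\}$. For any competitor, its rank is at most $M/2$ at the two distinct values $\tau=\sn_S'$ and $\tau=1-\spc_S'$. So the two pairs of values coincide, and the sign of $\delta_S$ determines which is $\sn_S$.

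In both cases the $G_j$ are now identified. Lemma \ref{lem:face} gives $T'_w=T_w/c'$ for $w\ne0$, and hence \eqref{eq:T0}. If $c'\ne1$, the right side of \eqref{eq:T0} has rank at least two by \eqref{eq:syl}. So $c'=1$, and $\spc_S$ and all $T_w$ are identified. These matrices are nonzero, so they determine $a$ and $\theta$.

Under (ii) we still need $\gamma$. Let $\mathcal F=\spn\{\theta_w:w_1=0\}$. The rows of $[\tilde Y-\gamma']_1=H_1+(\gamma-\gamma')G_0$ must lie in $\mathcal F$. The rows of $H_1$ and of $G_0-G_1/\delta_S$ do lie in $\mathcal F$. The row space of $G_1$ is $\spn\{\theta_w:w_1=1\}$, which is not contained in $\mathcal F$ because (ii) implies $\rho_R>M/2$. Hence $\gamma'=\gamma$. In both cases, $H_j$ and $k_R\ge M/2$ now determine the $b_{jw}$.

It remains to prove sharpness. Let $\mathcal C\subset\R^M$ consist of the vectors $((-1)^{|w|}\ell(w))_w$, where $\ell$ is a linear form and $|w|=\sum_jw_j$. Since $m\ge2$, the all-ones vector lies in $\mathcal C^\perp$. So $\mathcal C^\perp$ has a basis of positive vectors that sum to the all-ones vector. Use them as the rows of the matrix with columns $a_w$. Its null space is $\mathcal C$.

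A nonzero linear form is nonzero on at least half of the cube, and a coordinate is nonzero on exactly half. Hence $k_A=M/2-1$. Take any positive $\theta$ with $k_R=M$, and apply Lemma \ref{lem:pert}(ii) with $\mu_w=(-1)^{|w|}$.

For the other example, take independent positive vectors $\theta_w$, $w\ne0$. Put $\theta_0=\sum_{w\ne0,\,w_1=0}\theta_w$ and normalize each site. Then $k_R=M/2-1$. Take any positive $a$ with $k_A=M$, and apply Lemma \ref{lem:pert}(i). \qed

\subsection{Proof of Corollary \ref{cor:site}}

Lemma \ref{lem:err}, applied within each site, identifies the site-specific $\sn_S$ and $\gamma$ almost everywhere. Let $D_S$ and $D_Y$ be the diagonal matrices of the site-specific $\delta_S$ and $\delta_Y$, and omit the factor $\delta_Y$ from $b_{jw}$. Then
\[G_0=\sum_wT_w,\qquad G_j=\sum_ww_jT_wD_S,\qquad H_j=\sum_{w_j=0}b_{jw}\theta_w^TD_Y .\]
The hypotheses of Lemma \ref{lem:face} hold generically. It gives $T'_w=T_wC$ for $w\ne0$, where $C=D_S(D'_S)^{-1}$. So column $r$ of $T'_0$ is
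\[(\theta_0)_r\,a_0+(1-C_{rr})Fe_r .\]
Since $N_a\ge3$, the vectors $a_0,Fe_r,Fe_{r'}$ are generically independent for $r\ne r'$. Since $\theta_0$ is positive, columns $r$ and $r'$ can be dependent only if $C_{rr}=C_{r'r'}=1$. But $T_0'$ has rank at most one. Hence $C=I$, which identifies $D_S$, $a$ and $\theta$.

Since $N_a\ge M/2$, the $b_{1w}$ are generically independent. So the row space of $H_1$ is $D_Y\mathcal F$, with $\mathcal F$ as above. This space is contained in $D'_Y\mathcal F$, so the diagonal matrix $(D'_Y)^{-1}D_Y$ preserves $\mathcal F$.

Since $N_r>M/2$, generically $\mathcal F$ is the row space of a matrix $[I\ P]$, where $P$ has at least one column and no zero entry. A diagonal matrix with blocks $D_1,D_2$ preserves this space only if $D_1P=PD_2$, which makes it scalar. Thus $D_Y$ is identified up to one common factor. The $H_j$ then determine all $b_{jw}$ up to one common factor, and that factor cancels from every efficacy. \qed

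\section{Supporting lemmas}\label{app:supp}

The first lemma is the standard argument behind Terracini's lemma. Its use for uniqueness follows \citet{CO}.

\begin{lemma}[Tangent inclusion]\label{lem:terr}
Let $\varphi$ be a polynomial map between real vector spaces. For generic $x$, every $x'$ with $\varphi(x')=\varphi(x)$ satisfies $\im d\varphi_{x'}\subseteq\im d\varphi_x$.
\end{lemma}
\begin{proof}
Complexify, and let $V$ be the Zariski closure of the image. It is irreducible, and its dimension is the generic rank of $d\varphi$. Outside a proper algebraic set, $d\varphi_x$ has that rank and $\varphi(x)$ is a smooth point of $V$. Then $\im d\varphi_x$ is the Zariski tangent space of $V$ at $\varphi(x)$. This space contains $\im d\varphi_{x'}$, because $\varphi$ maps into $V$. A proper complex algebraic set meets the real space in a proper algebraic set.
\end{proof}

\begin{lemma}[Semicontinuity]\label{lem:semi}
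Let $J(x)$ be a matrix with polynomial entries whose rank is maximal at $x^*$. For fixed linear maps $P_1,\dots,P_n$, let $\mathcal N(x)=\{y:P_iy\in\im J(x)\text{ for all }i\}$. Then $\dim\mathcal N(x)\le\dim\mathcal N(x^*)$ for generic $x$.
\end{lemma}
\begin{proof}
The linear system $P_iy=J(x)\zeta_i$, in the unknowns $(y,\zeta_1,\dots,\zeta_n)$, has nullity $\dim\mathcal N(x)+n\dim\ker J(x)$. This nullity is smallest at generic $x$. At generic $x$ we also have $\dim\ker J(x)=\dim\ker J(x^*)$.
\end{proof}

\begin{lemma}[Pairing the strata]\label{lem:match}
For $m\ge4$, the strata can be partitioned into $M/2-h$ nearly antipodal pairs and $2h$ singletons.
\end{lemma}
\begin{proof}
Represent $w$ by the set $\{j:w_j=0\}$. Two strata are nearly antipodal exactly when their sets are disjoint and have total size $m-1$. For $i<(m-1)/2$, the disjointness graph between the $i$-sets and the $(m-1-i)$-sets is biregular, and $\binom mi\le\binom m{i+1}$. By Hall's theorem it has a matching that covers the $i$-sets. Different values of $i$ use sets of different sizes. For even $m$, this gives $M/2-h$ pairs.

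For odd $m$, it gives $M/2-n$ pairs, where $n=\binom m{(m-1)/2}$. The $n$ sets of size $(m-1)/2$ are still unused. Their disjointness graph is the odd graph, which is connected and vertex-transitive. Every connected vertex-transitive graph has a matching that misses at most one vertex \citep[Theorem 3.5.1]{GR}. This adds $\lfloor n/2\rfloor$ pairs, for a total of $M/2-h$.
\end{proof}

\end{document}
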